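\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{The Square Root of the Neural Tangent Kernel:\\ A Proof by Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dupuis and Jacot showed that the limiting Neural Tangent Kernel (NTK) of a network fed with random Fourier features is a constant plus a convolution square $g\star g$. In topology optimisation, such a network therefore acts as a density filter $g$. We give a simpler proof of this theorem. The Hermite expansion and the layer-by-layer estimates are replaced by one application of the Cauchy--Schwarz inequality, which uses only that the NTK is positive semi-definite in every input dimension. The proof needs no sign condition on the embedding kernel and no normalisation of the network. We also prove by pigeonhole their result that finite-dimensional radial embeddings are constant, including the planar case and without assuming continuity.
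\end{abstract}

\section{Introduction}

In topology optimisation, a density of material is optimised on a grid, and a smoothing filter is usually applied to suppress checkerboard patterns. Dupuis and Jacot \cite{DJ} used the NTK \cite{NTK} to explain why a neural network that maps coordinates to densities can replace this filter. Their main structural result \cite[Proposition 3.4]{DJ} concerns coordinates embedded by random Fourier features \cite{RR} for an integrable radial kernel $k$. It says that the limiting NTK has a convolution square root once a constant is removed.

As in Tancik et al.\ \cite{Tancik}, the limiting kernel has the form $F(k(p-p'))$ for a scalar function $F$. The main task is to show that $F\circ k-F(0)$ is integrable. The square root is then obtained in Fourier space by a classical construction (see for instance \cite{EGR}).

We know of two earlier routes to integrability. The first, taken in \cite[Appendix E]{DJ}, follows the network layer by layer. Each of the three kernels in the NTK recursion is split into a constant and an integrable part, using the monotonicity and convexity of the dual activations. These properties come from Hermite expansions \cite{Daniely}.

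The second route is to write $F$ as a power series with non-negative coefficients, which gives $|F(t)-F(0)|\le F(1)|t|$. Murray et al.\ \cite{Murray} obtain such a series by composing Hermite series through the layers. Its existence also follows from Schoenberg's classification of the kernels that are positive semi-definite on all spheres \cite{Schoenberg,CR}. The deduction is short, but only after one of these theorems has been proved.

In this paper we prove a linear bound on $F(t)-F(0)$ directly, from a single Gram matrix. The matrix has the zero pattern of a star graph. Such matrices are a known testing device for entrywise positivity preservers (see Guillot, Khare and Rajaratnam \cite[Section 3]{GKR}, and also \cite{GR}). The bound itself is a weak form of Schoenberg's theorem. Our point is that it takes a few lines to prove and is all that is needed.

\subsection{Our contribution}

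\begin{itemize}
\item We prove the square root theorem (Theorem \ref{main}) without Hermite polynomials, power series, convexity, or estimates propagated through the layers. The final Fourier step is not new: it follows \cite[Appendix E]{DJ}, in the form suggested by the closing remark of that appendix.

\item The same proof gives more. The kernel $k$ may change sign, the activation need not be standardised, and the convergence is almost sure.

\item We give an elementary proof that finite-dimensional radial embeddings are constant (Proposition \ref{finite}). The proof of this statement in \cite[Proposition 3.2]{DJ} uses Bochner's theorem and Schwartz test functions.
\end{itemize}

Complete proofs are in the appendix. They use no result of \cite{DJ} and none of the series expansions above.

\section{Presentation of the setting}

\subsection{The limiting NTK}

Consider a fully-connected network with $L$ layers and scalar output, defined by
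\[
a^0(z)=z\in\R^{n_0},\qquad \tilde a^{l+1}=\frac{\alpha}{\sqrt{n_l}}W^la^l+\beta b^l,\qquad a^{l+1}=\mu(\tilde a^{l+1}),
\]
with independent standard Gaussian parameters. Throughout, $\alpha>0$, $\beta\geq0$, and $\mu$ is Lipschitz and not identically zero. We set $\dot\mu=0$ on the null set where $\mu$ is not differentiable. This includes the setting of \cite{DJ}, where in addition $\alpha^2+\beta^2=1$, $\mu$ is non-constant and $\E_{X\sim\mathcal N(0,1)}[\mu(X)^2]=1$.

For inputs $z_1,\dots,z_N$, let $G=(z_i^Tz_j/n_0)_{i,j}$ and let $J$ be the all-ones matrix. The infinite-width NTK \cite{NTK} is $\Theta_\infty(z_i,z_j)=\Theta^L_{ij}$, where $\Sigma^1=\Theta^1=\beta^2J+\alpha^2G$ and
\begin{equation}\label{recursion}
\begin{aligned}
\Sigma^{l+1}&=\beta^2J+\alpha^2\,\E[\mu(U)\mu(U)^T],\\
\Theta^{l+1}&=\Sigma^{l+1}+\alpha^2\,\E[\dot\mu(U)\dot\mu(U)^T]\odot\Theta^l,
\end{aligned}
\qquad U\sim\mathcal N(0,\Sigma^l).
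\end{equation}
Here $\odot$ is the entrywise product. Two properties can be read off these formulas.
\begin{itemize}
\item[(P1)] $\Theta_\infty(z,z')=H(G(z,z'))$, where $G(z,z')$ is the $2\times2$ matrix $G$ of the pair $z,z'$ and the function $H$ does not depend on $n_0$.
\item[(P2)] $\Theta_\infty$ is a positive semi-definite kernel for every $n_0$. Indeed, both expectations in \eqref{recursion} are positive semi-definite, and sums and entrywise products preserve this property.
\end{itemize}

\subsection{Random embeddings for radial kernels}\label{embedding}

A function $k:\R^d\to\R$ is \emph{positive definite} if all matrices $(k(p_i-p_j))_{i,j}$ are symmetric positive semi-definite. Let $k$ be continuous, radial and positive definite, with $k(0)=1$. By Bochner's theorem, $k(x)=\E_{w\sim\mathbb Q}[\cos(w^Tx)]$ for a symmetric probability measure $\mathbb Q$. In particular $|k|\le1$. The associated embedding $\varphi:\R^d\to\R^{n_0}$ is
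\[
\varphi(p)_i=\sqrt2\,\sin\Big(w_i^Tp+\frac\pi4+b_i\Big),\qquad 1\le i\le n_0.
\]
The $w_i$ are i.i.d.\ with law $\mathbb Q$. The phases $b_i$ are i.i.d.\ and independent of the $w_i$, and their law is symmetric or uniform on $[0,2\pi]$.

\section{Theoretical Analysis}

\subsection{The NTK as a squared filter}

We first recall from \cite{DJ} why a square root is wanted. On a grid $p_1,\dots,p_N$, a vector $X\in\R^N$ determines densities $y_i=\sigma(x_i+\bar b(X))$, where $\sigma$ is the sigmoid and $\bar b(X)$ fixes the volume $\sum_iy_i$. Put $s_i=\dot\sigma(x_i+\bar b(X))$. Differentiating the volume constraint gives $\nabla\bar b=-s/|s|_1$, so the Jacobian of $X\mapsto Y$ is the symmetric matrix $D_X=\mathrm{Diag}(s)-ss^T/|s|_1$. For a loss $\mathcal L$, the chain rule turns a flow $\partial_tX=-M\nabla_X\mathcal L$ into
\begin{equation}\label{flow}
\partial_tY=-D_XMD_X\nabla_Y\mathcal L.
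\end{equation}
If $X$ is the output of a network trained by gradient flow, $M$ is the Gram matrix of the NTK. If $X=T\bar X$ for a filter $T$ and we train $\bar X$, then $M=TT^*$. Since $D_XJ=0$, adding a constant to all entries of $M$ does not change \eqref{flow}.

\begin{theorem}\label{main}
Let $k$ and $\varphi$ be as in Section \ref{embedding}, with $k\in L^1(\R^d)$. There are a constant $C$ and a real radial function $g\in L^2(\R^d)$ such that, almost surely, for all $p,p'\in\R^d$,
\begin{equation}\label{root}
\lim_{n_0\to\infty}\Theta_\infty(\varphi(p),\varphi(p'))=C+(g\star g)(p-p').
\end{equation}
\end{theorem}

Here $\star$ is convolution on $\R^d$. Being radial, $g$ can be viewed as a function of one real variable, as it is in \cite{DJ}. Define the filter $T:L^2(\R^d)\to\R^N$ by $(Th)_i=(g\star h)(p_i)$. Since $g$ is even, $(TT^*)_{ij}=(g\star g)(p_i-p_j)$. The limiting NTK and this filter therefore give the same equation \eqref{flow}.

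\textbf{Remark:} The hypothesis $k\geq0$ of \cite{DJ} is not needed. For example, the theorem applies to $k(x)=(1-\|x\|^2/d)\,e^{-\|x\|^2/2}$, whose spectral density is proportional to $\|\omega\|^2e^{-\|\omega\|^2/2}$.

The idea of the proof (Appendix \ref{appendix_root}) is as follows. A unit vector can have inner product $t$ with about $1/t^2$ orthonormal vectors. In the feature space of the NTK, this produces a bounded vector having inner product $F(t)-F(0)$ with equally many bounded orthogonal vectors. That is possible only if $F(t)-F(0)=O(|t|)$.

\subsection{Spatial invariance in finite dimension}

The next result explains why one lets $n_0\to\infty$: a finite embedding whose inner products are exactly radial carries no information.

\begin{prop}\label{finite}
Let $d\geq2$ and $n_0<\infty$. Suppose that $\varphi:\R^d\to\R^{n_0}$ and $K:[0,\infty)\to\R$ are arbitrary functions with $\varphi(p)^T\varphi(p')=K(\|p-p'\|)$ for all $p,p'$. Then $\varphi$ and $K$ are constant.
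\end{prop}

This is stated in \cite{DJ} for $d>2$ and continuous $K$. It fails for $d=1$, as $\varphi(p)=(\cos p,\sin p)$ shows. The proof is in Appendix \ref{appendix_finite}.

\section{Conclusion}

The square root theorem rests on three properties of the limiting NTK: it is the same function of the normalised Gram matrix in every input dimension, it is positive semi-definite, and it is continuous. The depth and the activation play no other role. The proof therefore applies unchanged to any architecture whose limiting kernel has these properties.

\begin{thebibliography}{99}

\bibitem{CR} J.~P.~R. Christensen and P. Ressel. Functions operating on positive definite matrices and a theorem of Schoenberg. \emph{Trans. Amer. Math. Soc.}, 243:89--95, 1978.

\bibitem{Daniely} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. arXiv:1602.05897, 2016.

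\bibitem{DJ} B. Dupuis and A. Jacot. DNN-based topology optimisation: Spatial invariance and neural tangent kernel. \emph{NeurIPS}, 2021. arXiv:2106.05710.

\bibitem{EGR} W. Ehm, T. Gneiting and D. Richards. Convolution roots of radial positive definite functions with compact support. \emph{Trans. Amer. Math. Soc.}, 356:4655--4685, 2004.

\bibitem{GKR} D. Guillot, A. Khare and B. Rajaratnam. Preserving positivity for matrices with sparsity constraints. arXiv:1406.3408, 2014.

\bibitem{GR} D. Guillot and B. Rajaratnam. Functions preserving positive definiteness for sparse matrices. arXiv:1210.3894, 2012.

\bibitem{NTK} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018. arXiv:1806.07572.

\bibitem{Murray} M. Murray, H. Jin, B. Bowman and G. Mont\'ufar. Characterizing the spectrum of the NTK via a power series expansion. arXiv:2211.07844, 2022.

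\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{Advances in Neural Information Processing Systems}, 20, 2008.

\bibitem{Rudin} W. Rudin. \emph{Fourier Analysis on Groups}. Wiley, 1990.

\bibitem{Schoenberg} I.~J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.}, 9:96--108, 1942.

\bibitem{Tancik} M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. \emph{NeurIPS}, 2020. arXiv:2006.10739.

\bibitem{Varadarajan} V.~S. Varadarajan. On the convergence of sample probability distributions. \emph{Sankhy\=a}, 19:23--26, 1958.

\bibitem{Vogt} A. Vogt. Maps which preserve equality of distance. \emph{Studia Math.}, 45:43--48, 1973.

\bibitem{vNS} J. von Neumann and I.~J. Schoenberg. Fourier integrals and metric geometry. \emph{Trans. Amer. Math. Soc.}, 50:226--251, 1941.

\end{thebibliography}

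\appendix

\section{Square root of the NTK}\label{appendix_root}

\subsection{Two lemmas}

The first lemma is the key estimate.

\begin{Lemma}\label{key}
Let $F:[-1,1]\to\R$ be such that $(x,y)\mapsto F(x^Ty)$ is a positive semi-definite kernel on the unit sphere of $\R^m$ for every $m$. Then
\[
|F(t)-F(0)|\le3F(1)\,|t|\qquad\text{for all }t\in[-1,1].
\]
\end{Lemma}

\begin{proof}
Let $t\neq0$ and $n=\lfloor1/t^2\rfloor\geq1/(2t^2)$. Take an orthonormal basis $e_0,\dots,e_{2n}$ of $\R^{2n+1}$ and the unit vector
\[
u=t(e_1+\dots+e_n)+\sqrt{1-nt^2}\,e_0.
\]
A positive semi-definite matrix is a Gram matrix, so on these finitely many points we can write $F(x^Ty)=\langle\psi(x),\psi(y)\rangle$. Every $\psi(x)$ has norm $\sqrt{F(1)}$. Set
\[
v_i=\psi(e_i)-\psi(e_{n+i}),\qquad1\le i\le n.
\]
For $i\ne j$, the four terms of $\langle v_i,v_j\rangle$ are $F(0)-F(0)-F(0)+F(0)$, so the $v_i$ are orthogonal. Also $\|v_i\|\le2\sqrt{F(1)}$ and $\langle\psi(u),v_i\rangle=F(t)-F(0)$. By Cauchy--Schwarz,
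\[
n\,|F(t)-F(0)|=|\langle\psi(u),v_1+\dots+v_n\rangle|\le2F(1)\sqrt n.
\]
Divide by $n$ and use $2/\sqrt n\le2\sqrt2\,|t|\le3|t|$.
\end{proof}

The second lemma is routine and serves to pass to the limit in $n_0$. We let the diagonal of $G$ vary because $\|\varphi(p)\|^2/n_0$ equals $1$ only in the limit.

\begin{Lemma}\label{continuity}
The function $H$ of (P1) is continuous on the set $\mathcal P$ of $2\times2$ positive semi-definite matrices with positive diagonal.
\end{Lemma}

\begin{proof}
For $S\in\mathcal P$, realise $U\sim\mathcal N(0,S)$ as $S^{1/2}Z$ with a fixed standard Gaussian vector $Z$. The matrix square root is continuous, so $S\mapsto\nu(U_i)$ is continuous in mean square for every Lipschitz $\nu$. This applies to $\mu$ and to $\nu_m(x)=m(\mu(x+1/m)-\mu(x))$. The $\nu_m$ are uniformly bounded and tend to $\dot\mu$ almost everywhere. For $0<a\le S_{ii}\le b$, dominated convergence gives
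\[
\E|\nu_m(U_i)-\dot\mu(U_i)|^2\le\frac1{\sqrt{2\pi a}}\int_\R|\nu_m(x)-\dot\mu(x)|^2e^{-x^2/(2b)}\,dx\underset{m\to\infty}{\longrightarrow}0.
\]
Hence $S\mapsto\dot\mu(U_i)$ is also continuous in mean square, as a locally uniform limit. Both expectations in \eqref{recursion} are thus continuous on $\mathcal P$. The matrices $\Sigma^l$ stay in $\mathcal P$, because $\alpha>0$ and $\mu$ is continuous and not identically zero. So $H$ is a finite composition of continuous maps.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Besides Plancherel's theorem, we use two textbook facts \cite[Chapter 1]{Rudin}. For a finite signed measure $\Lambda$ on $\R^d$, write $\check\Lambda(x)=\int e^{i\omega^Tx}\,d\Lambda(\omega)$.
\begin{itemize}
\item \emph{Bochner's theorem.} Every continuous positive definite function on $\R^d$ equals $\check\Lambda$ for a finite positive measure $\Lambda$.
\item \emph{Fourier inversion.} If $\Lambda$ is a finite signed measure and $\check\Lambda\in L^1(\R^d)$, then $\Lambda$ has the continuous density $\omega\mapsto(2\pi)^{-d}\int\check\Lambda(x)e^{-i\omega^Tx}\,dx$.
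\end{itemize}
Define
\[
F(t)=H\begin{pmatrix}1&t\\t&1\end{pmatrix}\quad(-1\le t\le1),\qquad C=F(0).
\]

\textbf{Step 1: the limit.} We have
\[
\varphi(p)_i\,\varphi(p')_i=\cos\big(w_i^T(p-p')\big)+\sin\big(w_i^T(p+p')+2b_i\big).
\]
The cosine has mean $k(p-p')$, and the sine has mean zero by symmetry. By the strong law of large numbers, $\varphi(p)^T\varphi(p')/n_0\to k(p-p')$ almost surely. One null set serves for all $p,p'$, because the summands are bounded continuous functions of $(w_i,b_i)$ and the empirical measures of i.i.d.\ random vectors converge weakly to their law almost surely \cite{Varadarajan}. Since $k(0)=1$, Lemma \ref{continuity} gives
\[
\Theta_\infty(\varphi(p),\varphi(p'))\underset{n_0\to\infty}{\longrightarrow}F(k(p-p')).
\]

\textbf{Step 2: integrability.} For unit vectors $x,y\in\R^m$, (P1) with $n_0=m$ gives $F(x^Ty)=\Theta_\infty(\sqrt m\,x,\sqrt m\,y)$. This kernel is positive semi-definite by (P2). Lemma \ref{key} then yields
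\[
|F\circ k-C|\le3F(1)\,|k|\in L^1(\R^d).
\]
Moreover $F\circ k$ is positive definite, since each matrix $(k(p_i-p_j))_{i,j}$ is the Gram matrix of some unit vectors. It is continuous by Lemma \ref{continuity}.

\textbf{Step 3: the square root.} By Bochner's theorem, $F\circ k=\check\Lambda$ for a finite positive measure $\Lambda$. The finite signed measure $\Lambda-C\delta_0$ has the integrable transform $F\circ k-C$, so it has a continuous density $q\in L^1(\R^d)$. The inversion formula shows that $q$ is radial. Also $q\geq0$, because the measure agrees with $\Lambda$ away from the origin.

Thus $\sqrt q$ is a real radial function in $L^2(\R^d)$. Let $g$ be its inverse Fourier transform, normalised to be unitary on $L^2$. Then $g$ is real and radial, and in particular even. By Plancherel's theorem, for every $x\in\R^d$,
\[
(g\star g)(x)=\int g(y)\,g(y-x)\,dy=\int q(\omega)\,e^{i\omega^Tx}\,d\omega=F(k(x))-C.
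\]
Together with Step 1, this proves \eqref{root}. \qed

\section{Radial embeddings in finite dimension}\label{appendix_finite}

Maps under which image distances depend only on the original distances are a classical subject \cite{vNS,Vogt}, and passing through an equidistant point is a familiar device there. We combine it with the pigeonhole principle.

\begin{proof}[Proof of Proposition \ref{finite}]
The map $\varphi$ is bounded, since $\|\varphi(p)\|^2=K(0)$. Moreover
\[
\|\varphi(p)-\varphi(p')\|^2=2K(0)-2K(\|p-p'\|)
\]
depends only on $\|p-p'\|$.

Fix $p\neq p'$ and $\varepsilon>0$. The sequence $\varphi(j(p-p'))$, $j\in\mathbb N$, is bounded in $\R^{n_0}$, so two of its terms are within $\varepsilon$ of each other. Their arguments are at some distance $r\geq\|p-p'\|$. Hence \emph{any} two points at distance $r$ have images within $\varepsilon$ of each other.

Since $d\geq2$, the perpendicular bisector of $p$ and $p'$ contains a point at distance $r$ from both. The triangle inequality gives $\|\varphi(p)-\varphi(p')\|\le2\varepsilon$. As $\varepsilon$ is arbitrary, $\varphi$ is constant, and therefore so is $K$.
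\end{proof}

\end{document}
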